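# A short consistency proof for two Lempel-Ziv entropy estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Gao, Kontoyiannis and Bienenstock on two entropy estimators built from match-lengths. For a stationary ergodic process with finitely many values, the theorem says that one estimator converges almost surely to the entropy rate, and that the other, which is never larger, does so under a Doeblin condition. The known proof combines the Ornstein-Weiss theorem with two separately proved integrability bounds. We read off all three from a single series with finite expectation. The resulting argument has three advantages: 1) It quotes only the ergodic theorem and the martingale convergence theorem; 2) It needs no recurrence times, tail estimates or Shannon-McMillan-Breiman theorem; and 3) It gives convergence uniformly in the number of matches, so all the limiting regimes are treated at once.

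## 1 Introduction

The Lempel-Ziv algorithm [15] compresses data by looking for earlier copies of the string it is about to encode. The lengths of these matches also measure entropy. For a finite-valued stationary ergodic process with entropy rate $H$, the match-length $L^n$ in a window of size $n$ satisfies $(\log n)/L^n\to H$. Wyner and Ziv [14] obtained this in probability, and Ornstein and Weiss [13] with probability one. Motivated by spike train data, Gao, Kontoyiannis and Bienenstock [6] studied two ways of averaging match-lengths over many positions, the first of which comes from [10]. Their main theorem states that both are consistent, the first under a Doeblin condition. Its proof is outlined in [6] and given in [7].

The shortest complete route that we know in the literature has five stages:

1. The Shannon-McMillan-Breiman theorem, proved by the sandwich argument of Algoet and Cover [1].
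2. The Ornstein-Weiss theorem, deduced from it using two tail bounds for recurrence times and the Borel-Cantelli lemma. This argument is due to Kontoyiannis [9]; see Dębowski [4, Section 2] for a compact account.
3. A tail estimate showing that $\sup_n L^n/\log n$ is integrable under the Doeblin condition [10].
4. Another tail estimate showing that $\sup_n(\log n)/L^n$ is integrable [7, Lemma 2.2].
5. Maker's ergodic theorem [11], with a case analysis of how the window size and the number of matches grow [7].

Here we replace the first four stages by one pair of inequalities. The Borel-Cantelli lemma gives bounds that hold only beyond an uncontrolled random index, which is why integrability has to be proved afresh in stages 3 and 4. We instead obtain bounds that hold for *every* window size, with a single *integrable* error term. The limit and both integrability statements then follow in a few lines.

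The ingredients are known. Estimate (6) below is a form of Kac's lemma [8], and (7) is the observation behind the lower bound in [9], in a form close to [4, Lemma 2]. The comparison of a finite past with the infinite past comes from [1], whose methods were combined with Kac's lemma in [12]. The final averaging step is the argument of Maker [11] and Breiman [2]. Our contribution is the integrable form of the sandwich in Lemma 1, and its use in Lemma 2. All these ingredients are proved below in the form needed.

## 2 The Methods

### 2.1 The Lempel-Ziv Estimators

Consider a process $\{X_i\}_{i\in\mathbb Z}$ on a finite alphabet $A$. We write $X_s^t=(X_s,\ldots,X_t)$ and take logarithms to base 2. For a position $i$ and a window size $n\ge1$, let

$$L_i^n=1+\sup\{\ell\ge0:\ X_i^{i+\ell-1}=X_{i-j}^{i-j+\ell-1}\ \text{ for some }1\le j\le n\}.$$

This is one more than the length of the longest match. It may be infinite, and we set $1/\infty=0$. For $n\ge2$ and $k\ge1$, the two estimators are

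$$\hat H_{n,k}=\left[\frac1k\sum_{i=1}^k\frac{L_i^n}{\log n}\right]^{-1} \tag{1}$$

and

$$\tilde H_{n,k}=\frac1k\sum_{i=1}^k\frac{\log n}{L_i^n}. \tag{2}$$

The entropy rate of a stationary process is $H=\lim_d H_d$, where $H_d=H(X_0\mid X_{-d}^{-1})$. The *Doeblin Condition* (DC) asks for an integer $r\ge1$ and a number $\beta>0$ such that $\Pr(X_r=a\mid X_{-\infty}^0)>\beta$ almost surely, for every $a\in A$.

**Theorem 1** *Let $\{X_i\}$ be a process on a finite alphabet.*

*(i) Every realization satisfies $\tilde H_{n,k}\ge\hat H_{n,k}$ for all $n\ge2$ and $k\ge1$.*

*(ii) Under stationarity, ergodicity and (DC), almost surely*

$$\sup_{k\ge1}|\hat H_{n,k}-H|\to0\quad\text{as }n\to\infty.$$

*(iii) Under stationarity and ergodicity alone, almost surely*

$$\sup_{k\ge1}|\tilde H_{n,k}-H|\to0\quad\text{as }n\to\infty.$$

This contains Theorem 1 of [6] in all the regimes listed there. As $n\to\infty$, the number of matches $k$ may stay bounded, grow at any rate, or depend on the data. Both iterated limits are covered too, since for fixed $n$ the limit in $k$ exists by the ergodic theorem. Part (iii) includes the case $H=0$.

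We use two standard results; see, e.g., [5].

- *The ergodic theorem.* If $Y$ is an integrable function of a stationary ergodic process, and $Y_i$ is the same function of the process shifted by $i$, then $k^{-1}\sum_{i=1}^kY_i\to EY$ almost surely.
- *Martingale convergence.* For any event $B$, we have $\Pr(B\mid X_{-d}^{-1})\to\Pr(B\mid X_{-\infty}^{-1})$ almost surely as $d\to\infty$.

Section 2.2 proves the basic inequalities. Section 3 applies them at one position, and Section 4 averages over positions to prove the theorem.

### 2.2 Upper and Lower Bounds

Let the process be stationary, write $L^n=L_0^n$, and fix $d\ge1$. Define

$$f_t=-\log\Pr(X_t\mid X_{-\infty}^{t-1}),\qquad g_t=-\log\Pr(X_t\mid X_{t-d}^{t-1}),$$

where each conditional distribution is evaluated at the symbol that occurs. Let $F_m=\sum_{t=0}^{m-1}f_t$ and $G_m=\sum_{t=0}^{m-1}g_t$. By the chain rule, $2^{-F_m}=\Pr(X_0^{m-1}\mid X_{-\infty}^{-1})$. Also,

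$$Eg_0=H_d,\qquad Ef_0=H. \tag{3}$$

The first identity is the definition of $H_d$. For the second, write $H_d=\sum_aE\,\phi(\Pr(X_0=a\mid X_{-d}^{-1}))$, where $\phi(x)=-x\log x$ is bounded and continuous on $[0,1]$. Martingale convergence then gives $H_d\to Ef_0$.

**Lemma 1** *Let the process be stationary and finite-valued. For each $d\ge1$ and $\epsilon>0$ there is an integrable random variable $Z\ge0$ such that, almost surely, for all $n\ge1$ and $m\ge0$,*

$$\log n\le G_m+\epsilon m+Z\qquad\text{if }L^n\le m, \tag{4}$$

$$F_m\le(1+\epsilon)\log n+\epsilon m+Z\qquad\text{if }L^n>m. \tag{5}$$

*Proof.* The case $m=0$ is trivial, so let $m\ge1$.

For a word $w\in A^m$, the event $\{X_0^{m-1}=w,\ L^j\le m\}$ says that $w$ starts at position $0$ but at none of $-j,\ldots,-1$. By stationarity, this is as likely as $w$ starting at $j$ but at none of $0,\ldots,j-1$. The latter events are disjoint as $j$ varies, so their probabilities add up to at most 1.

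Now $2^{-G_m}=Q(X_0^{m-1}\mid X_{-d}^{-1})$, where $Q(w\mid u)$ is the probability that the order-$d$ Markov approximation of the process emits $w$ when started from $u\in A^d$. (Transitions from states of probability zero are chosen arbitrarily.) Hence

$$\sum_{j\ge1}E\big[2^{-G_m}\mathbf 1\{L^j\le m\}\big]\le\sum_{u,w}Q(w\mid u)\sum_{j\ge1}\Pr(X_0^{m-1}=w,\ L^j\le m)\le|A|^d. \tag{6}$$

Next, let $M_{m,j}$ be the event that $X_t=X_{t-j}$ for $0\le t<m$. Given the past $X_{-\infty}^{-1}$, these equations determine $X_0,\ldots,X_{m-1}$ one after another, even when $j<m$. So they single out one word. If its conditional probability is $p>0$, then $2^{F_m}=1/p$ on $M_{m,j}$, and if $p=0$ it contributes nothing. Hence

$$E\big[2^{F_m}\mathbf 1_{M_{m,j}}\big]\le1. \tag{7}$$

By (6) and (7), the series

$$U=\sum_{m,j\ge1}2^{-\epsilon m}\Big[2^{-G_m}\mathbf 1\{L^j\le m\}+j^{-1-\epsilon}\,2^{F_m}\mathbf 1_{M_{m,j}}\Big]$$

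has finite expectation, and therefore so does $Z=\log(1+U)$.

If $L^n\le m$, then $L^j\le m$ for all $j\le n$, so $U\ge n\,2^{-\epsilon m-G_m}$. If $L^n>m$, then $M_{m,j}$ occurs for some $j\le n$, so $U\ge n^{-1-\epsilon}\,2^{F_m-\epsilon m}$. Taking logarithms gives (4) and (5). □

## 3 Entropy Estimates from One Match

We now substitute $m=L^n$ in (4) and $m=L^n-1$ in (5).

**Lemma 2** *Let the process be stationary, ergodic and finite-valued. Then:*

*(a) $\sup_{n\ge2}(\log n)/L^n$ is integrable.*

*(b) $(\log n)/L^n\to H$ almost surely.*

*(c) If (DC) holds and $|A|\ge2$, then $H>0$ and $\sup_{n\ge2}L^n/\log n$ is integrable.*

*Proof.* (a) Outside a null set, $g_0$ takes finitely many values, all of them finite. Thus $G_m\le bm$ for a constant $b$. When $L^n$ is finite, (4) gives

$$\frac{\log n}{L^n}\le\frac{G_{L^n}}{L^n}+\epsilon+\frac Z{L^n}\le b+\epsilon+Z. \tag{8}$$

When $L^n$ is infinite, the left side is zero. This proves (a), and it also shows that $L^n\to\infty$.

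(b) By (3) and the ergodic theorem, $G_m/m\to H_d$ and $F_m/m\to H$ almost surely. So (8) gives $\limsup_n(\log n)/L^n\le H_d+\epsilon$. Letting $d\to\infty$ and $\epsilon\to0$ along a sequence shows that the upper limit is at most $H$. This settles the case $H=0$.

If $H>0$, take $\epsilon<H$. Then $F_m-\epsilon m\to\infty$, so (5) forces every $L^n$ to be finite, and it gives

$$F_{L^n-1}\le(1+\epsilon)\log n+\epsilon L^n+Z. \tag{9}$$

Dividing by $L^n$ yields $H\le(1+\epsilon)\liminf_n(\log n)/L^n+\epsilon$. Now let $\epsilon\to0$ along a sequence.

(c) Since $|A|\ge2$, condition (DC) and stationarity give, as in [3, Theorem 5],

$$2^{-F_r}\le\Pr(X_{r-1}\mid X_{-\infty}^{-1})\le1-\beta.$$

Thus any $r$ consecutive terms $f_t$ add up to at least $c=-\log(1-\beta)>0$, and in particular $H\ge c/r$. Take $\epsilon=c/(2r)$. As the $f_t$ are nonnegative, $F_{m-1}\ge c\lfloor(m-1)/r\rfloor\ge2\epsilon m-c$ for all $m\ge1$. Then (9) gives

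$$\epsilon L^n\le(1+\epsilon)\log n+c+Z.$$

Hence $L^n/\log n\le(1+\epsilon+c+Z)/\epsilon$ for all $n\ge2$. □

## 4 Results for Many Matches

It remains to average over positions. The Maker-Breiman argument does this uniformly in $k$.

**Lemma 3** *Let $Y^n$, $n\ge2$, be functions of a stationary ergodic process, with shifts $Y_i^n$. Suppose that $Y^n$ converges almost surely to a constant $y$, and that $\sup_n|Y^n|$ is integrable. Then, almost surely,*

$$\sup_{k\ge1}\Big|\frac1k\sum_{i=1}^kY_i^n-y\Big|\to0\quad\text{as }n\to\infty.$$

*Proof.* Let $D^N=\sup_{n\ge N}|Y^n-y|$. Then $D^N\to0$ almost surely and, by dominated convergence, in mean. Given $\delta>0$, choose $N$ with $ED^N<\delta$. By the ergodic theorem, there is an almost surely finite $K$ such that $k^{-1}\sum_{i=1}^kD_i^N<\delta$ for all $k>K$. For $n\ge N$, the supremum in the statement is therefore at most $\max\{\delta,D_1^n,\ldots,D_K^n\}$, which tends to $\delta$. Finally, let $\delta\to0$ along a sequence. □

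*Proof of Theorem 1.* Part (i) is the inequality between the arithmetic and harmonic means of the numbers $(\log n)/L_i^n$. If one of them is zero, then $\hat H_{n,k}=0$ and the claim is trivial.

For (iii), apply Lemma 3 to $Y^n=(\log n)/L^n$, using Lemma 2(a) and (b).

For (ii), if $|A|=1$ then $\hat H_{n,k}=H=0$. Otherwise apply Lemma 3 to $Y^n=L^n/\log n$, using Lemma 2(b) and (c). It shows that $1/\hat H_{n,k}\to1/H$ uniformly in $k$. Since $0<H<\infty$, taking reciprocals preserves this uniform convergence. □

*Remark.* Our $L^n$ follows the definition given in words in [6]. The displayed formula there, read literally, gives $L^n-1$ and is undefined when there is no match, while [7] truncates the match at length $n$. The theorem also holds for the corresponding variants $\max\{L^n-1,1\}$ and $\min\{L^n,n+1\}$, because Lemma 2 does. Indeed, the first variant lies between $L^n/2$ and $L^n$, and it is within 1 of $L^n$, which tends to infinity. The second replaces $(\log n)/L^n$ by its maximum with $(\log n)/(n+1)$, which tends to zero.

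## 5 Concluding Remarks

For finite-valued stationary ergodic processes, the integrability of the series $U$ yields the Ornstein-Weiss limit together with the domination needed to average it. The proof also shows why only one of the estimators calls for an extra hypothesis. Controlling $\tilde H_{n,k}$ takes a linear upper bound on $G_m$, which a finite alphabet provides automatically. Controlling $\hat H_{n,k}$ takes a linear lower bound on $F_m$, and this is the only place where (DC) enters. In particular, the same proof gives part (ii) with (DC) replaced by the assumption that $F_m\ge\gamma m-V$ for all $m$, for some constant $\gamma>0$ and some integrable $V$.

## References

[1] P.H. Algoet and T.M. Cover. A sandwich proof of the Shannon-McMillan-Breiman theorem. *Ann. Probab.*, 16:899–909, 1988.

[2] L. Breiman. The individual ergodic theorem of information theory. *Ann. Math. Statist.*, 28:809–811, 1957.

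[3] Ł. Dębowski. Maximal repetition and zero entropy rate. arXiv:1609.04683, 2016.

[4] Ł. Dębowski. Repetition and recurrence times: Dual statements and short memory conditions. arXiv:2306.14703, 2023.

[5] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[6] Y. Gao, I. Kontoyiannis and E. Bienenstock. Lempel-Ziv and CTW entropy estimators for spike trains. Manuscript, 2003.

[7] Y. Gao, I. Kontoyiannis and E. Bienenstock. Estimating the entropy of binary time series: Methodology, some theory and a simulation study. *Entropy*, 10:71–99, 2008. Numbering as in arXiv:0802.4363.

[8] M. Kac. On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.*, 53:1002–1010, 1947.

[9] I. Kontoyiannis. Asymptotic recurrence and waiting times for stationary processes. *J. Theoret. Probab.*, 11:795–811, 1998.

[10] I. Kontoyiannis, P.H. Algoet, Yu.M. Suhov and A.J. Wyner. Nonparametric entropy estimation for stationary processes and random fields, with applications to English text. *IEEE Trans. Inform. Theory*, 44:1319–1327, 1998.

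[11] P.T. Maker. The ergodic theorem for a sequence of functions. *Duke Math. J.*, 6:27–30, 1940.

[12] G. Morvai, S. Yakowitz and P. Algoet. Weakly convergent nonparametric forecasting of stationary time series. *IEEE Trans. Inform. Theory*, 43:483–498, 1997.

[13] D.S. Ornstein and B. Weiss. Entropy and data compression schemes. *IEEE Trans. Inform. Theory*, 39:78–83, 1993.

[14] A.D. Wyner and J. Ziv. Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression. *IEEE Trans. Inform. Theory*, 35:1250–1258, 1989.

[15] J. Ziv and A. Lempel. A universal algorithm for sequential data compression. *IEEE Trans. Inform. Theory*, 23:337–343, 1977.
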